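\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cT}{\mathcal T}
\newcommand{\tp}{\mathsf T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lelr}{\le_{\rm lr}}
\newcommand{\lest}{\le_{\rm st}}

\title{Chi-Square Critical Values for the\\ Self-Normalized Brownian Bridge Pivot}
\author{Claude}
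\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-normalized confidence regions from a stochastic gradient path are calibrated by a Brownian bridge pivot $\cT_d$, whose quantiles are usually simulated for each dimension $d$. We show that $\sqrt{\cT_d}$ is a chi-square variable up to one degree of freedom. For every $d$ it lies between $\chi^2_{2d}$ and $\chi^2_{2d+1}$ in likelihood ratio order, and neither bound can be improved by a fixed fraction of a degree of freedom. At all levels and in all dimensions, its quantiles exceed those of $\chi^2_{2d}$ by less than $2$, and its tail probabilities exceed those of $\chi^2_{2d}$ by a factor less than $2^{3/4}$. The proof rests on a dimension-free differential inequality that holds for any normalizer formed from weighted Gaussian outer products. We also obtain the exact density, a uniform approximation in large dimension, and the expected volume of the limiting region relative to the Wald ellipsoid.
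\end{abstract}

\section{Introduction}\label{sec:intro}

Self-normalization gives confidence regions without estimating a covariance matrix. The estimation error is studentized by centered partial sums of the same path, and the resulting statistic converges in law to
\begin{equation}\label{eq:pivot}
 \cT_d=W_d(1)^\tp Q_d^{-1}W_d(1),\qquad
 Q_d=\int_0^1B_d(r)B_d(r)^\tp\,dr,
\end{equation}
where $W_d$ is a standard $d$-dimensional Brownian motion and $B_d(r)=W_d(r)-rW_d(1)$. This law comes from time series analysis \citep{KVB2000,Lobato2001,Shao2010} and underlies random scaling for stochastic gradient descent \citep{Lee2022}. \citet{CHL2026} obtain it for Riemannian gradient paths, where $d$ is the tangent dimension or the dimension of a reported functional.

The price is a nonstandard calibration. \citet{CHL2026} contrast $\cT_d$ with the chi-square law of Wald inference and simulate its quantiles in eight dimensions up to $19$. They also show that the volume of their region carries the random factor $\det(Q_d)^{1/2}$, without evaluating its effect. Their table has a pattern on which they do not remark. For $d=2,10,19$, the \emph{square roots} of the simulated $0.95$ quantiles are $10.04$, $31.89$ and $54.01$, while the quantiles of $\chi^2_{2d}$ are $9.49$, $31.41$ and $53.38$. We ask whether this is a coincidence. Is $\sqrt{\cT_d}$ nearly chi-square with $2d$ degrees of freedom, in every dimension and at every level?

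For $d=1$, the density is known as a series of special functions \citep{AP1997,AP2002}. For $d>1$, practice relies on simulated tables \citep{KVB2000,Lobato2001,CHL2026}. The pivot belongs to the fixed-bandwidth family of \citet{KV2005}, for which \citet{Sun2014} gives $F$ approximations. These are justified for small bandwidth fractions, whereas \eqref{eq:pivot} corresponds to fraction one. Related statistics with finitely many unequal weights have been bounded by Student and $F$ laws \citep{Hajek1962,QZ2017}. Such laws have polynomial tails and cannot approximate the tail of $\cT_d$ with bounded relative error. We know of no earlier approximation to $\cT_d$ whose error is controlled uniformly in dimension and level.

The volume factor has been studied in convex geometry. Up to a constant, $\E\det(Q_d)^{1/2}$ is an intrinsic volume of a Sobolev ellipsoid \citep{KZ2016}, and \citet{GSZ2022} express intrinsic volumes of ellipsoids by single integrals. We use a tilted version of their formula.

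Our answer is that
\[
 \chi^2_{2d}\ \lelr\ \sqrt{\cT_d}\ \lelr\ \chi^2_{2d+1}\qquad\text{for every }d\ge1,
\]
where $\lelr$ is the likelihood ratio order. The proof connects the pivot to the volume factor. The density of $\cT_d$ is an elementary function times the mean of $\det(Q_d)^{1/2}$ under an exponential tilt of rank one. The main difficulty is to bound the logarithmic derivative of this mean without losing anything in the dimension. A second tilt removes the square root from the determinant. Chebyshev's association inequality and a concavity argument then give a bound that does not involve $d$ at all. A refinement identifies the gap between the quantiles of $\sqrt{\cT_d}$ and $\chi^2_{2d}$, which tends to $1/2$ at any fixed level.

Section~\ref{sec:method} describes the calibration, Section~\ref{sec:theory} states the results, and Section~\ref{sec:numerical} compares them with published simulations. Section~\ref{sec:discussion} lists what remains open. The exact density, the technical lemmas and the proofs are in the appendices.

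\section{Methodology}\label{sec:method}

Write $\chi^2_{k,1-\alpha}$ and $c_{d,1-\alpha}$ for the $(1-\alpha)$ quantiles of $\chi^2_k$ and $\cT_d$. For variables with positive densities on $(0,\infty)$, $X\lelr X'$ means that the density of $X'$ divided by that of $X$ is nondecreasing. This implies $X\lest X'$, that is, $\Pp(X>x)\le\Pp(X'>x)$ for all $x$.

\subsection{The self-normalized statistic}
Let $\ell_1,\ldots,\ell_N$ be the retained iterates of a Riemannian gradient path of length $n$, expressed in the logarithmic chart $\Log_a$ at a burn-in iterate $a$. With $\bar\ell$ their mean and $C_k=\sum_{i\le k}(\ell_i-\bar\ell)$, put
\[
 \widehat V_n=N^{-2}\sum_{k=1}^NC_kC_k^\tp,\qquad
 T_n(\theta)=N(\bar\ell-\Log_a\theta)^\tp\widehat V_n^{-1}(\bar\ell-\Log_a\theta).
\]
Under their Assumptions 3.1--3.5 and a positive definite noise covariance, \citet[Theorem 3.8]{CHL2026} prove that $T_n(\theta_\star)$ converges in law to $\cT_d$ at the minimizer $\theta_\star$. Our theorems concern $\cT_d$ itself, so they apply to any statistic with this limit.

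\subsection{Calibration from chi-square tables}
We propose the region
\begin{equation}\label{eq:region}
 \bigl\{\theta:\ T_n(\theta)^{1/2}\le\chi^2_{2d+1,1-\alpha}\bigr\}.
\end{equation}
By Theorem~\ref{thm:bracket}, its limiting coverage is strictly between $1-\alpha$ and $\Pp(\chi^2_{2d}\le\chi^2_{2d+1,1-\alpha})$. For an observed value $t$, the limiting $p$-value lies between $\Pp(\chi^2_{2d}>\sqrt t)$ and $2^{3/4}$ times this number. The bound holds however small the $p$-value is, including at levels where direct simulation is impractical.

When an approximation is preferred to a bound, Theorem~\ref{thm:large} gives
\begin{equation}\label{eq:delta}
 \sqrt{c_{d,1-\alpha}}\approx q+\delta\Bigl(\frac q{2d}\Bigr),\qquad
 q=\chi^2_{2d,1-\alpha},\qquad
 \delta(u)=\frac u{u-1}\log\frac{2u}{1+u}.
\end{equation}
The function $\delta$ is increasing, with $\delta(1)=1/2$ by continuity and $\delta(\infty)=\log2$.

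\section{Theoretical Results}\label{sec:theory}

\subsection{General weights}
\begin{assumption}[Weighted Gaussian normalizer]\label{ass:weights}
The weights $\lambda_1\ge\lambda_2\ge\cdots>0$ form a finite or infinite summable sequence with at least $d$ terms. The vectors $z_0,z_1,\ldots$ are independent standard Gaussian vectors in $\R^d$, and
\[
 y_j=\sqrt{\lambda_j}\,z_j,\qquad Q=\sum_{j\ge1}y_jy_j^\tp,\qquad T=z_0^\tp Q^{-1}z_0.
\]
\end{assumption}

By the Karhunen--Lo\`eve expansion, the \emph{bridge weights} $\lambda_j=(\pi j)^{-2}$ give the law of $(Q_d,\cT_d)$. The assumption also covers truncations of this expansion and the limits of other positive semidefinite kernel normalizers. Define
\[
 D(t)=\prod_j(1+t\lambda_j),\qquad
 \tau_j(t)=\frac{\lambda_j}{1+t\lambda_j},\qquad
 g(t)=\frac{D'(t)}{D(t)}=\sum_j\tau_j(t).
\]
None of these functions depends on $d$.

\begin{theorem}[A dimension-free differential inequality]\label{thm:score}
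Under Assumption~\ref{ass:weights}, $T$ has density
\begin{equation}\label{eq:density}
 f_T(t)=\frac{t^{d/2-1}}{2^{d/2}\Gamma(d/2)}\,\frac{m(t)}{D(t)^{1/2}},\qquad t>0,
\end{equation}
where $m$ is positive and continuous on $[0,\infty)$, differentiable on $(0,\infty)$, and $m(0)=\E\det(Q)^{1/2}$. Moreover,
\begin{equation}\label{eq:score}
 0<-\frac{2m'(t)}{m(t)}\le-\frac{g'(t)}{g(t)},\qquad t>0.
\end{equation}
Thus $m$ is decreasing and $m^2/g$ is nondecreasing.
\end{theorem}

For equal weights, $T$ is a multiple of Hotelling's statistic and $m(t)$ is proportional to $(1+t\lambda_1)^{-1/2}$. The upper bound in \eqref{eq:score} is therefore attained in every dimension.

\subsection{Chi-square bounds}
Let $h_d$ be the density of $\sqrt{\cT_d}$ divided by the density of $\chi^2_{2d}$. Put $\nu_0=1$ and
\[
 \nu_d=\E\det(Q_d)^{1/2},\qquad
 \kappa_d=\frac{2^{d/2+1}\Gamma(d)}{\Gamma(d/2)}=\frac{2^{3d/2}\Gamma\{(d+1)/2\}}{\sqrt\pi},\qquad
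 H_d=\kappa_d\nu_{d-1}.
\]

\begin{theorem}[Chi-square bounds in every dimension]\label{thm:bracket}
Let $d\ge1$, $0<\alpha<1$ and $x>0$.
\begin{enumerate}[label=(\alph*),leftmargin=2.1em]
\item The function $h_d$ is strictly increasing and $h_d(x)/\sqrt x$ is strictly decreasing. Hence $\chi^2_{2d}\lelr\sqrt{\cT_d}\lelr\chi^2_{2d+1}$, and
\begin{equation}\label{eq:bracket}
 \chi^2_{2d,1-\alpha}<\sqrt{c_{d,1-\alpha}}<\chi^2_{2d+1,1-\alpha}.
\end{equation}
\item The tails satisfy
\begin{equation}\label{eq:tail}
 1<\frac{\Pp(\cT_d>x^2)}{\Pp(\chi^2_{2d}>x)}<H_d<2^{3/4},
\end{equation}
and the ratio tends to $H_d$ as $x\to\infty$.
\item The quantiles satisfy
\begin{equation}\label{eq:gap}
 0<\sqrt{c_{d,1-\alpha}}-\chi^2_{2d,1-\alpha}<2,
\end{equation}
and the gap tends to $2\log H_d$ as $\alpha\to0$.
\end{enumerate}
\end{theorem}

By \eqref{eq:gap}, one can couple $\cT_d$ with $Y\sim\chi^2_{2d}$ so that $Y^2<\cT_d<(Y+2)^2$ almost surely. The standard deviation of $Y$ is $2\sqrt d$, so the coupling becomes relatively more accurate as the dimension grows.

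\subsection{Large dimension and sharpness}
\begin{theorem}[Uniform approximation]\label{thm:large}
The following statements hold as $d\to\infty$.
\begin{enumerate}[label=(\alph*),leftmargin=2.1em]
\item We have $H_d=\sqrt2+O(1/d)$ and, uniformly over all $x>0$,
\begin{equation}\label{eq:uniform}
 h_d(x)=\left\{\frac{2x}{(1-e^{-2x})(x+2d)}\right\}^{1/2}
 \left\{1+O\Bigl(\frac{\log d}d\Bigr)\right\}.
\end{equation}
\item Fix $\alpha_0<1$. Uniformly over $0<\alpha\le\alpha_0$, with $q$ and $\delta$ as in \eqref{eq:delta},
\[
 \sqrt{c_{d,1-\alpha}}=q+\delta\Bigl(\frac q{2d}\Bigr)+O\Bigl(\frac{\log d}{\sqrt d}\Bigr).
\]
In particular, the gap in \eqref{eq:gap} tends to $1/2$ for fixed $\alpha$, and its supremum over $\alpha\le\alpha_0$ tends to $\log2$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Sharpness]\label{cor:sharp}
Let $0<\varepsilon<1$. The relation $\chi^2_{2d+\varepsilon}\lest\sqrt{\cT_d}$ fails for every $d$. The relation $\sqrt{\cT_d}\lest\chi^2_{2d+\varepsilon}$ fails for all sufficiently large $d$.
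\end{corollary}

The first failure occurs in the upper tail and the second in the lower tail.

\subsection{Volume relative to Wald inference}
\citet[Proposition B.5]{CHL2026} show that, after a common scaling, the volumes of the self-normalized and Wald regions converge in law to $c_{d,1-\alpha}^{d/2}\det(Q_d)^{1/2}$ and $(\chi^2_{d,1-\alpha})^{d/2}$. The ratio of the means of these limits is
\[
 \mathcal V_{d,\alpha}=\bigl(c_{d,1-\alpha}/\chi^2_{d,1-\alpha}\bigr)^{d/2}\nu_d .
\]

\begin{corollary}[Expected volume]\label{cor:volume}
For every $d$, $1<\kappa_{d+1}\nu_d<2^{3/4}$. For fixed $\alpha$, with $z$ the standard normal $(1-\alpha)$ quantile,
\[
 \mathcal V_{d,\alpha}\sim\frac1{2\sqrt d}
 \exp\Bigl\{\frac d2+\Bigl(1-\frac1{\sqrt2}\Bigr)z\sqrt d+\frac14\Bigr\},\qquad d\to\infty.
\]
\end{corollary}

In large dimension, avoiding covariance estimation thus costs as much volume as stretching every axis of the Wald ellipsoid by a factor tending to $\sqrt e$.

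\section{Numerical Comparison}\label{sec:numerical}
Table~\ref{tab:values} compares the results with the critical values of \citet[Appendix A.1]{CHL2026}, each based on 20000 draws. All eight values lie inside the bounds \eqref{eq:bracket}, and they differ from \eqref{eq:delta} by less than $0.3$ on the square root scale. On this scale, their Monte Carlo standard errors are roughly $0.06$ to $0.16$, as estimated from the $\chi^2_{2d}$ density. No new simulation was run, and no proof uses the table.

\begin{table}[ht]
\caption{Square roots of the $0.95$ critical values of $\cT_d$.}\label{tab:values}
\centering\small
\begin{tabular}{lrrrrrrrr}
\toprule
$d$ & 1 & 2 & 3 & 5 & 6 & 10 & 15 & 19\\
\midrule
Lower bound $\chi^2_{2d,0.95}$ & 5.99 & 9.49 & 12.59 & 18.31 & 21.03 & 31.41 & 43.77 & 53.38\\
Approximation \eqref{eq:delta} & 6.60 & 10.08 & 13.17 & 18.87 & 21.59 & 31.96 & 44.32 & 53.92\\
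Simulated in \citep{CHL2026} & 6.79 & 10.04 & 13.15 & 19.15 & 21.84 & 31.89 & 44.41 & 54.01\\
Upper bound $\chi^2_{2d+1,0.95}$ & 7.81 & 11.07 & 14.07 & 19.68 & 22.36 & 32.67 & 44.99 & 54.57\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}
A self-normalized region can be calibrated from a chi-square table: take the square root of the statistic and use $2d+1$ degrees of freedom, as in \eqref{eq:region}. The results describe the limit law. They do not address undercoverage at a finite path length, and the limits in $d$ are taken after the limit in $n$.

We have not found the best constant in \eqref{eq:gap}. It is at least $2\log H_1=\log(8/\pi)\approx0.93$, and we conjecture that this value is optimal. We also do not know whether the logarithm in \eqref{eq:uniform} is needed.

\section*{Supplementary Materials}
\appendix
\numberwithin{equation}{section}

\section{Additional Theory}
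Let $\sigma_k$ be the $k$th elementary symmetric function of the weights, so that $D(w)=\sum_k\sigma_kw^k$. Superscripts, as in $\sigma_k^{(i,j)}$, indicate deleted weights.

\begin{proposition}[Exact density]\label{prop:exact}
Under Assumption~\ref{ass:weights} with $d\ge2$,
\[
 f_T(t)=\frac1{4\pi}\int_0^t\!\!\int_t^\infty
 \frac{(s_2-s_1)(s_1s_2)^{(d-3)/2}K_d(s_1,s_2)}
 {\{(t-s_1)(s_2-t)D(s_1)D(s_2)\}^{1/2}}\,ds_2\,ds_1,
\]
where $K_d(s_1,s_2)=\sum_{i\ne j}\tau_i(s_1)\tau_j(s_2)\sigma^{(i,j)}_{d-2}$. With $G_a(w)=\{s_ag(s_a)-wg(w)\}/(s_a-w)$, the kernel $K_d$ is the coefficient of $w^{d-2}$ in
\[
 D(w)\left[G_1(w)G_2(w)-\frac{d}{dw}\,\frac{w\{G_1(w)-G_2(w)\}}{s_2-s_1}\right].
\]
\end{proposition}

For the bridge, $D(w)=\sinh\sqrt w/\sqrt w$. The density of $\cT_d$ is therefore a double integral of elementary functions, whatever the dimension. A similar reduction to two integrals is known for the eigenvalue density of real correlated Wishart matrices \citep{RKG2010}.

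\section{Technical Lemmas}

\subsection{Tilting and differentiation}
Assumption~\ref{ass:weights} holds in this subsection. Let $S$ be a positive semidefinite $d\times d$ matrix with eigenvalues $s_a$ and orthonormal eigenvectors $o_a$. Put $\Lambda(S)=\E e^{-\tr(SQ)/2}$, and let $\Pp_S$ be the law with density $e^{-\tr(SQ)/2}/\Lambda(S)$. Define
\[
 \Pi(S)=\E_S\det Q,\qquad A_{ja}=\sum\prod_{b\ne a}\tau_{j_b}(s_b),
\]
where the sum is over families $(j_b)_{b\ne a}$ of distinct indices different from $j$. For $d=1$, $A_{j1}=1$. We write $\adj$ for the adjugate, $e_1$ for the first coordinate vector, and $p_a=(e_1^\tp o_a)^2$, so that $\sum_ap_a=1$.

\begin{lemma}[Moments under a tilt]\label{lem:tilt}
We have $\Lambda(S)=\prod_aD(s_a)^{-1/2}$. Under $\Pp_S$, the variables $o_a^\tp y_j$ are independent centered Gaussians with variances $\tau_j(s_a)$. Furthermore,
\begin{align}
 \Pi(S)&=\sum_j\tau_j(s_a)A_{ja}\quad\text{for each }a,\label{eq:perm}\\
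 \E_S\{y_jy_j^\tp\adj(Q)\}&=\sum_a\tau_j(s_a)A_{ja}\,o_ao_a^\tp,\label{eq:adj}
\end{align}
and $A_{ja}$ is nondecreasing in $j$.
\end{lemma}

\begin{proof}
The weight $e^{-\tr(SQ)/2}$ is the product over $j$ and $a$ of $\exp\{-s_a(o_a^\tp y_j)^2/2\}$, and the products $D(s_a)$ converge. This gives the first two claims.

Work in the basis $(o_a)$. For a square matrix with independent centered entries, the expected squared determinant is the permanent of the variances. By the Cauchy--Binet formula and monotone convergence, $\Pi(S)$ is the sum of $\prod_a\tau_{j_a}(s_a)$ over distinct $j_1,\ldots,j_d$. This is \eqref{eq:perm}.

Put $Q^{(j)}=Q-y_jy_j^\tp$, which is independent of $y_j$. The Sherman--Morrison formula gives $\adj(Q)y_j=\adj(Q^{(j)})y_j$ when $Q^{(j)}$ is invertible, and continuity extends this to all cases. Changing the sign of coordinate $a$ in all the vectors preserves $\Pp_S$, so $\E_S\adj(Q^{(j)})$ is diagonal. Its $a$th diagonal entry is an expected principal minor, equal to $A_{ja}$ by the preceding computation. This proves \eqref{eq:adj}.

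Let $j<l$. Exchanging the labels $j$ and $l$ maps the families that avoid $j$ bijectively onto those that avoid $l$. It can only replace $l$ by $j$, and $\tau_j\ge\tau_l$. Hence $A_{ja}\le A_{la}$.
\end{proof}

For $t\ge0$ and $v\in\R^d$, define
\[
 m(t)=\E_{te_1e_1^\tp}\det(Q)^{1/2},\qquad S_v=te_1e_1^\tp+vv^\tp .
\]

\begin{lemma}[Radial density]\label{lem:radial}
Formula \eqref{eq:density} holds with this $m$, and
\begin{equation}\label{eq:mixture}
 D(t)^{-1/2}m(t)=(2\pi)^{-d/2}\int_{\R^d}\Lambda(S_v)\Pi(S_v)\,dv .
\end{equation}
\end{lemma}

\begin{proof}
The matrix $Q$ is positive definite almost surely. The vector $Q^{-1/2}z_0$ has squared norm $T$ and density $(2\pi)^{-d/2}\E\{\det(Q)^{1/2}e^{-v^\tp Qv/2}\}$ at $v$. The law of $Q$ is orthogonally invariant, so this expectation equals $D(t)^{-1/2}m(t)$ with $t=\norm v^2$. Polar coordinates give \eqref{eq:density}. For \eqref{eq:mixture}, write $\det(Q)^{1/2}=\det(Q)\det(Q)^{-1/2}$, insert
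\begin{equation}\label{eq:gauss}
 \det(Q)^{-1/2}=(2\pi)^{-d/2}\int_{\R^d}e^{-v^\tp Qv/2}\,dv,
\end{equation}
and apply Tonelli's theorem.
\end{proof}

At $t=0$, \eqref{eq:mixture} is the formula of \citet[Theorem 1]{GSZ2022} in Gaussian form. Let $\mathsf M_t$ be the probability measure on $\R^d$ with density proportional to $\Lambda(S_v)\Pi(S_v)$.

\begin{lemma}[Logarithmic derivative]\label{lem:derivative}
The function $m$ is Lipschitz on $[0,\infty)$ and differentiable on $(0,\infty)$, with
\begin{equation}\label{eq:identity}
 -\frac{2m'(t)}{m(t)}=\int\sum_ap_a\,
 \frac{\sum_jA_{ja}\tau_j(s_a)\tau_j(t)}{\sum_jA_{ja}\tau_j(s_a)}\ \mathsf M_t(dv),
\end{equation}
where $s_a$, $p_a$ and $A_{ja}$ refer to $S_v$. For the bridge weights, $m(t)/\sqrt{g(t)}\to\nu_{d-1}$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Under $\Pp_{te_1e_1^\tp}$, we may realize $Q$ as the Gram matrix in $\ell^2$ of
\[
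 U_1(t)=\bigl(\tau_j(t)^{1/2}\zeta_{j1}\bigr)_j,\qquad
 U_a=\bigl(\lambda_j^{1/2}\zeta_{ja}\bigr)_j,\quad 2\le a\le d,
\]
with independent standard Gaussians $\zeta_{ja}$. Then $\det(Q)^{1/2}=V\norm{PU_1(t)}$, where $V$ is the volume spanned by $U_2,\ldots,U_d$ and $P$ projects onto their orthogonal complement. For $d=1$, $V=1$ and $P$ is the identity.

Since $\tau_j'=-\tau_j^2$, the curve $U_1$ has derivative $(-\tau_j(t)y_{j1}/2)_j$ in $\ell^2$. Thus $\det(Q)^{1/2}$ is Lipschitz in $t$ with the integrable constant $\lambda_1V\norm{U_1(0)}$. At each fixed $t$ it is differentiable almost surely. Its gradient in $U_1$ has norm $V$ and $j$th coordinate $\det(Q)^{-1/2}y_j^\tp\adj(Q)e_1$. Dominated convergence gives
\[
 -2m'(t)=\sum_j\tau_j(t)\,\E_{te_1e_1^\tp}
 \bigl\{\det(Q)^{-1/2}e_1^\tp y_jy_j^\tp\adj(Q)e_1\bigr\}.
\]
By Cauchy--Schwarz, the corresponding sum of absolute values is at most $\lambda_1\E\{V\norm{U_1(0)}\}$. We may therefore insert \eqref{eq:gauss} and use Fubini's theorem. With \eqref{eq:adj}, this yields
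\[
 -2D(t)^{-1/2}m'(t)=(2\pi)^{-d/2}\int\Lambda(S_v)\sum_ap_a\sum_jA_{ja}\tau_j(s_a)\tau_j(t)\,dv .
\]
Dividing by \eqref{eq:mixture} and using \eqref{eq:perm} proves \eqref{eq:identity}.

For the limit, note that $\tau_j(t)\le1/t$. The variable $\norm{U_1(t)}^2$ has mean $g(t)$ and variance at most $2g(t)/t$. Given $U_2,\ldots,U_d$, the part removed by $P$ has mean squared norm at most $(d-1)/t$. Since $|\sqrt r-1|\le|r-1|$,
\[
 \left|\frac{m(t)}{\sqrt{g(t)}}-\E V\right|
 \le\left[\Bigl\{\frac2{tg(t)}\Bigr\}^{1/2}+\frac{d-1}{tg(t)}\right]\E V .
\]
For the bridge weights, $tg(t)\to\infty$ and $\E V=\nu_{d-1}$.
\end{proof}

The next lemma uses the rational case of the classical fact that the reciprocal of a Stieltjes function is a complete Bernstein function \citep[Chapter 7]{SSV2012}.

\begin{lemma}[Concavity]\label{lem:concave}
Let $0<b_j\le1$, $\gamma=\sum_jb_j\tau_j$ and $t>0$. If $S-te_1e_1^\tp$ is positive semidefinite, then
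\[
 \sum_ap_a\psi(s_a)\le-\frac{\gamma'(t)}{\gamma(t)},\qquad\text{where}\quad
 \psi(s)=\frac{\sum_jb_j\tau_j(s)\tau_j(t)}{\gamma(s)} .
\]
\end{lemma}

\begin{proof}
By truncation it suffices to treat finitely many weights. The function $\gamma(s)=\sum_jb_j/(s+1/\lambda_j)$ decreases from $+\infty$ to $-\infty$ between consecutive distinct poles. It has one simple zero $-u_k<0$ in each such interval, and a degree count shows that it has no others. Hence
\[
 \frac1{\gamma(s)}=\beta_0+\beta_1s-\sum_k\frac{c_k}{s+u_k},\qquad c_k=-\frac1{\gamma'(-u_k)}>0,
\]
for some constants $\beta_0,\beta_1$. Because $\tau_j(s)\tau_j(t)=\{\tau_j(s)-\tau_j(t)\}/(t-s)$,
\[
 \psi(s)=\gamma(t)\,\frac{1/\gamma(t)-1/\gamma(s)}{t-s}
 =\gamma(t)\left\{\beta_1+\sum_k\frac{c_k}{(t+u_k)(s+u_k)}\right\}.
\]
Thus $r\mapsto\psi(1/r)$ is nondecreasing and concave on $(0,\infty)$.

The vector $e_1$ is orthogonal to the kernel of $S$, so $p_a=0$ whenever $s_a=0$. Let $w=S^+e_1$, with $S^+$ the pseudoinverse. Then $e_1^\tp w=w^\tp Sw\ge t(e_1^\tp w)^2$, so
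\[
 \sum_{s_a>0}p_a/s_a=e_1^\tp w\le1/t .
\]
Jensen's inequality now gives $\sum_ap_a\psi(s_a)\le\psi(t)=-\gamma'(t)/\gamma(t)$.
\end{proof}

\subsection{Bridge weights}
For $\lambda_j=(\pi j)^{-2}$, Euler's product gives
\begin{equation}\label{eq:bridge}
 D(x^2)=\frac{\sinh x}x,\qquad g(x^2)=\frac{x\coth x-1}{2x^2},\qquad \sigma_k=\frac1{(2k+1)!}.
\end{equation}
Put $\phi(x)=e^x/D(x^2)=2x/(1-e^{-2x})$, which lies between $2x$ and $2x+1$. The density of $\chi^2_{2d}$ is $x^{d-1}e^{-x/2}/\{2^d\Gamma(d)\}$, so \eqref{eq:density} becomes
\begin{equation}\label{eq:h}
 h_d(x)=\kappa_d\,\phi(x)^{1/2}m(x^2).
\end{equation}

\begin{lemma}[Constants]\label{lem:constants}
Let $w_k=\kappa_{k+1}^2\,k!/(2k+1)!$. Then $H_{k+1}^2\le w_k<2\sqrt2$ for all $k\ge0$, and $w_k=2\sqrt2+O(1/k)$.
\end{lemma}

\begin{proof}
By \eqref{eq:perm} with $S=0$, $\nu_k^2\le\E\det Q_k=k!\,\sigma_k$. This proves the first inequality, which is an equality for $k=0$. Stirling's formula gives, with relative errors $O(1/k)$,
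\begin{equation}\label{eq:stirling}
 \kappa_{k+1}^2\sim8k\Bigl(\frac{4k}e\Bigr)^k,\qquad
 \frac{k!}{(2k+1)!}\sim\frac1{2\sqrt2\,k}\Bigl(\frac e{4k}\Bigr)^k .
\end{equation}
Finally, $w_{k+2}/w_k=(2k+4)^2/\{(2k+3)(2k+5)\}>1$, so the even and odd subsequences both increase to $2\sqrt2$.
\end{proof}

The following estimates are similar to H\'ajek's approximation of inclusion probabilities in rejective sampling \citep{Hajek1964}.

\begin{lemma}[Deleting weights]\label{lem:delete}
Let $\rho=2d$, $b_j=(1+\rho^2\lambda_j)^{-1}$ and $\gamma=\sum_jb_j\tau_j$. Uniformly in $i\ne j$ and $k\in\{d-2,d-1\}$,
\begin{equation}\label{eq:delete}
 \sigma_k^{(j)}=\sigma_kb_j\{1+O(1/d)\},\qquad
 \sigma_k^{(i,j)}=\sigma_kb_ib_j\{1+O(1/d)\}.
\end{equation}
For all $x\ge0$ and all $j$,
\begin{equation}\label{eq:gamma}
 \frac{1-1/\rho}{2(x+\rho)}\le\gamma(x^2)\le\frac1{2(x+\rho)},\qquad
 b_j\tau_j(x^2)\le\frac1{(x+\rho)^2}.
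\end{equation}
\end{lemma}

\begin{proof}
For any infinite summable family of positive weights, Newton's inequalities show that $r_k=\sigma_{k-1}/\sigma_k$ is nondecreasing in $k$. Let a prime denote deletion of one weight $\lambda$. Then $\sigma_k=\sigma_k'+\lambda\sigma_{k-1}'$, so $\sigma_k'=\sigma_k/(1+\lambda r_k')$. Moreover,
\[
 r_k=\frac{\sigma'_{k-1}+\lambda\sigma'_{k-2}}{\sigma'_k+\lambda\sigma'_{k-1}}\in[r'_{k-1},r'_k],
\]
which implies $r_k\le r_k'\le r_{k+1}$. After two deletions the ratio lies in $[r_k,r_{k+2}]$. For the bridge, $r_k=2k(2k+1)$, so all these ratios equal $\rho^2\{1+O(1/d)\}$. This proves \eqref{eq:delete}.

Partial fractions and \eqref{eq:bridge} give
\[
 \gamma(x^2)=\frac{x^2g(x^2)-\rho^2g(\rho^2)}{x^2-\rho^2}
 =\frac1{2(x+\rho)}\cdot\frac{x\coth x-\rho\coth\rho}{x-\rho},
\]
interpreted by continuity at $x=\rho$. The function $x\coth x$ is convex, equals $1$ at zero, and has limiting slope $1$. Its chord slopes through $\rho$ therefore lie between $\coth\rho-1/\rho$ and $1$. For the last bound, put $\mu=1/\lambda_j$. Then $b_j\tau_j(x^2)=\mu/\{(\mu+\rho^2)(x^2+\mu)\}$, and the denominator is at least $\mu(x+\rho)^2$ by Cauchy--Schwarz.
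\end{proof}

\begin{lemma}[Mean volume factor]\label{lem:nu}
As $d\to\infty$, $\kappa_d\nu_d=(2d)^{-1/2}\{1+O(1/d)\}$ and $H_d=\sqrt2+O(1/d)$.
\end{lemma}

\begin{proof}
Take $t=0$ in \eqref{eq:mixture}. For $\norm v=x$, Lemmas~\ref{lem:tilt} and \ref{lem:delete} give $\Lambda(S_v)=e^{-x/2}\phi(x)^{1/2}$ and
\[
 \Pi(S_v)=(d-1)!\sum_j\tau_j(x^2)\sigma_{d-1}^{(j)}
 =\frac{(d-1)!}{(2d-1)!}\,\frac{1+O(1/d)}{2(x+2d)} .
\]
With $Y\sim\chi^2_{2d}$, polar coordinates yield
\[
 \kappa_d\nu_d=w_{d-1}\,\E\left\{\frac{\phi(Y)^{1/2}}{2(Y+2d)}\right\}\{1+O(1/d)\}.
\]
The bounds $2x\le\phi(x)\le2x+1$ imply
\[
 \frac1{4\sqrt d}\left\{1-\Bigl(\frac{x-2d}{x+2d}\Bigr)^2\right\}^{1/2}
 \le\frac{\phi(x)^{1/2}}{2(x+2d)}\le\frac1{2\sqrt{4d-1}} .
\]
The square root on the left is at least $1-(x-2d)^2/(4d^2)$, whose mean at $x=Y$ is $1-1/d$. The expectation is thus $(4\sqrt d)^{-1}\{1+O(1/d)\}$, and Lemma~\ref{lem:constants} gives the first claim. The second follows from $\kappa_{d+1}/\kappa_d=2\sqrt d\,\{1+O(1/d)\}$.
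\end{proof}

\section{Proofs}
Throughout this appendix, $Y\sim\chi^2_{2d}$ has density $f$ and survival function $\bar F$, and $X=\sqrt{\cT_d}$.

\subsection{Proof of Theorem~\ref{thm:score}}
\begin{proof}
Lemmas~\ref{lem:radial} and \ref{lem:derivative} give the density and the regularity of $m$. The right side of \eqref{eq:identity} is positive.

For the upper bound, fix $v$ and $a$, and give the index $j$ probability proportional to $\tau_j(s_a)$. The sequence $A_{ja}$ is bounded and nondecreasing in $j$, while $\tau_j(t)$ is nonincreasing. By Chebyshev's association inequality, their covariance is nonpositive. That is,
\[
 \frac{\sum_jA_{ja}\tau_j(s_a)\tau_j(t)}{\sum_jA_{ja}\tau_j(s_a)}
 \le\frac{\sum_j\tau_j(s_a)\tau_j(t)}{g(s_a)} .
\]
Lemma~\ref{lem:concave} with $b_j=1$ now bounds the integrand in \eqref{eq:identity} by $-g'(t)/g(t)$ for every $v$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bracket}}
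\begin{proof}
(a) By \eqref{eq:h},
\[
 \frac{h_d(x)^2}x=\frac{2\kappa_d^2\,m(x^2)^2}{1-e^{-2x}},
\]
which is strictly decreasing by Theorem~\ref{thm:score}. With $\mathcal L(x)=\coth x-1/x$, we also have
\begin{equation}\label{eq:factor}
 h_d(x)^2=\kappa_d^2\cdot\frac{m(x^2)^2}{g(x^2)}\cdot\frac{\mathcal L(x)}{1-e^{-2x}} .
\end{equation}
The middle factor is nondecreasing by Theorem~\ref{thm:score}. The last factor has positive derivative if and only if $\mathcal L'(x)>e^{-x}\mathcal L(x)/\sinh x$. After multiplication by $x^2\sinh^2x$, this condition reads
\[
 \sinh^2x-x^2>xe^{-x}(x\cosh x-\sinh x).
\]
The left side exceeds $x^4/3$. The right side is less than $x^4/3$, because
\[
 x\cosh x-\sinh x=\int_0^xy\sinh y\,dy\le\frac{x^3}3\cosh x .
\]
Hence $h_d$ is strictly increasing. The density ratio of $\chi^2_{2d+1}$ to $\chi^2_{2d}$ is proportional to $\sqrt x$, so both likelihood ratio orderings follow. Strict monotonicity makes \eqref{eq:bracket} strict.

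\medskip
(b) By \eqref{eq:factor} and Lemma~\ref{lem:derivative}, $h_d(x)\to H_d$ as $x\to\infty$. The ratio in \eqref{eq:tail} is $\E\{h_d(Y)\mid Y>x\}$. Since $h_d$ is strictly increasing and $\E h_d(Y)=1$, it lies in $(1,H_d)$ and tends to $H_d$. Lemma~\ref{lem:constants} gives $H_d<2^{3/4}$.

\medskip
(c) The lower bound is part (a). For $d=1$, \eqref{eq:tail} gives $\Pp(X>x)<H_1e^{-x/2}$, so the gap is less than $2\log H_1=\log(8/\pi)$.

Let $k=d-1\ge1$. The density of $Y+2$ divided by $f$ is $R(x)=e(1-2/x)^k$ for $x>2$, and zero otherwise. Put $x_1=4k+2$. On $(2,x_1]$ we have $xR'(x)/R(x)=2k/(x-2)\ge1/2$, so $h_d/R$ is strictly decreasing there by part (a). We claim that
\begin{equation}\label{eq:claim}
 h_d(x)<R(x)\qquad\text{for }x\ge x_1 .
\end{equation}
Given the claim, $h_d-R$ changes sign once, from positive to negative, and integrates to zero against $f$. Hence $\Pp(X>x)<\Pp(Y+2>x)$ for all $x>0$, which proves \eqref{eq:gap}.

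To prove the claim, note that $R$ is increasing, $h_d^2<2\sqrt2$, and
\[
 R(x_1)^2=e^2\{1+1/(2k)\}^{-2k}>e .
\]
For $k=1,2$, this value exceeds $3$, and \eqref{eq:claim} follows. For $k\ge3$, put $x_2=4.2k+2$. Then $R(x_2)^2\ge\exp(2-4/4.2)=e^{22/21}>2\sqrt2$, which covers $x\ge x_2$. It remains to show that $h_d(x_2)^2<e$.

Part (a) gives $h_d(y)\ge h_d(x)\max(1,x/y)^{-1/2}$ for all $x,y>0$. Taking $y=Y$, expectations and Jensen's inequality give $h_d(x)^2\le\E\max(1,x/Y)$. Now $\max(1,r)\le r+1/(4r)$, $\E(1/Y)=1/(2k)$ and $\E Y=2k+2$. Thus, for $k\ge3$,
\[
 h_d(x_2)^2\le\frac{x_2}{2k}+\frac{k+1}{2x_2}
 =2.1+\frac1k+\frac{k+1}{8.4k+4}<2.6<e .
\]
This proves \eqref{eq:claim}.

Finally, write $q=\chi^2_{2d,1-\alpha}$ and $\Delta\in(0,2)$ for the gap. As $\alpha\to0$, part (b) gives
\[
 \bar F(q)=\Pp(X>q+\Delta)\sim H_d\bar F(q+\Delta)\sim H_de^{-\Delta/2}\bar F(q).
\]
Hence $\Delta\to2\log H_d$.
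\end{proof}

\subsection{Proof of Theorem~\ref{thm:large}}
\begin{proof}
(a) Lemma~\ref{lem:nu} gives the statement about $H_d$. Take $b_j$ and $\gamma$ from Lemma~\ref{lem:delete}. The matrix $S_v$ has rank at most two, so we may label its eigenvalues with $s_a=0$, and hence $p_a=0$, for $a\ge3$. For $\{a,a'\}=\{1,2\}$, \eqref{eq:delete} gives
\begin{align*}
 A_{ja}&=(d-2)!\sum_{i\ne j}\tau_i(s_{a'})\sigma^{(i,j)}_{d-2}\\
 &=(d-2)!\,\sigma_{d-2}\,b_j\{\gamma(s_{a'})-b_j\tau_j(s_{a'})\}\{1+O(1/d)\}.
\end{align*}
By \eqref{eq:gamma}, $b_j\tau_j/\gamma=O(1/d)$ uniformly. So $A_{ja}$ equals $b_j\{1+O(1/d)\}$ times a factor free of $j$, uniformly in $j$, $v$ and $t$. Inserting this in \eqref{eq:identity} and applying Lemma~\ref{lem:concave}, we obtain an absolute constant $C$ such that, for large $d$,
\begin{equation}\label{eq:refined}
 -\frac{2m'(t)}{m(t)}\le-\Bigl(1+\frac Cd\Bigr)\frac{\gamma'(t)}{\gamma(t)},\qquad t>0 .
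\end{equation}

This one-sided bound suffices because we know both endpoints of $m$. Put
\[
 L(t)=\log\frac{\kappa_d^2\,m(t)^2}{2\gamma(t)} .
\]
Lemma~\ref{lem:nu} and \eqref{eq:gamma} give $L(0)=O(1/d)$. The explicit formula for $\gamma$ shows that $g/\gamma\to1$ at infinity, so $L(\infty)=\log(H_d^2/2)=O(1/d)$.

By \eqref{eq:refined}, $L-(C/d)\log\gamma$ is nondecreasing. On $[0,d^4]$, the function $\log\gamma$ varies by $O(\log d)$, so $L$ decreases by at most $O(\log d/d)$ over any subinterval. On $[d^4,\infty)$, $L+\log(\gamma/g)$ is nondecreasing by Theorem~\ref{thm:score}, and $\log(\gamma/g)=O(1/d)$ by \eqref{eq:bridge} and \eqref{eq:gamma}. Consequently, uniformly in $t$,
\[
 L(0)-O(\log d/d)\le L(t)\le L(\infty)+O(\log d/d).
\]
Since $h_d(x)^2=2\gamma(x^2)\phi(x)e^{L(x^2)}$, \eqref{eq:gamma} yields \eqref{eq:uniform}.

\medskip
(b) The representation $\delta(u)=\int_0^1\{1+s+(1-s)/u\}^{-1}ds$ shows that $\delta$ is increasing, $0<\delta<\log2$, and $\delta'$ is bounded on $[1/2,\infty)$. For $x\ge d$, put $u=x/(2d)$ and $\xi(x)=x-\delta(u)$. Uniformly over this range,
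\begin{align*}
 \frac{f\{\xi(x)\}\xi'(x)}{f(x)}
 &=e^{\delta(u)/2}\Bigl\{1-\frac{\delta(u)}x\Bigr\}^{d-1}\Bigl\{1-\frac{\delta'(u)}{2d}\Bigr\}\\
 &=\exp\Bigl\{\frac{\delta(u)}2\Bigl(1-\frac1u\Bigr)\Bigr\}\{1+O(1/d)\}
 =\Bigl(\frac{2u}{1+u}\Bigr)^{1/2}\{1+O(1/d)\}.
\end{align*}
Comparing with \eqref{eq:uniform} and integrating gives
\[
 \Pp(X>x)=\bar F\{\xi(x)\}\{1+O(\log d/d)\},\qquad x\ge d .
\]
Take $x=\sqrt{c_{d,1-\alpha}}$. For $\alpha\le\alpha_0$ and large $d$, we have $x>q\ge d$, so
\[
 |\log\bar F(q)-\log\bar F\{\xi(x)\}|=O(\log d/d).
\]
Both $q$ and $\xi(x)$ exceed $\chi^2_{2d,1-\alpha_0}-1$. At that point the hazard rate $f/\bar F$ is of exact order $d^{-1/2}$, by the local central limit theorem. The hazard rate is nondecreasing because $f$ is log-concave. Therefore $\xi(x)-q=O(\log d/\sqrt d)$. By \eqref{eq:gap}, $\delta\{x/(2d)\}=\delta\{q/(2d)\}+O(1/d)$, which proves the expansion. The last two assertions follow from $\delta(1)=1/2$ and $\delta(\infty)=\log2$.
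\end{proof}

\subsection{Proofs of the corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The density of $\chi^2_{2d+\varepsilon}$ divided by $f$ is $(y/2)^{\varepsilon/2}\Gamma(d)/\Gamma(d+\varepsilon/2)$ at $y$. It tends to infinity with $y$, so the first relation would contradict \eqref{eq:tail}.

For the second, choose $u\in(0,1)$ with $2u<u^\varepsilon$ and put $x=2du$. By monotonicity of $h_d$ and \eqref{eq:uniform},
\[
 \limsup_{d\to\infty}\frac{\Pp(X\le x)}{\Pp(Y\le x)}\le\lim_{d\to\infty}h_d(x)<\sqrt{2u}.
\]
On $(0,x]$, the derivative of $\log f$ is bounded below by a positive constant for large $d$. Hence $Y/(2d)\to u$ in probability conditionally on $Y\le x$. The density ratio above equals $\{y/(2d)\}^{\varepsilon/2}\{1+o(1)\}$, so
\[
 \frac{\Pp(\chi^2_{2d+\varepsilon}\le x)}{\Pp(Y\le x)}\longrightarrow u^{\varepsilon/2}>\sqrt{2u}.
\]
Thus $\Pp(X>x)>\Pp(\chi^2_{2d+\varepsilon}>x)$ for all large $d$.
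\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:volume}]
The first claim is \eqref{eq:tail} in dimension $d+1$. Lemma~\ref{lem:nu} and \eqref{eq:stirling} give
\[
 \nu_d=\frac{H_{d+1}}{\kappa_{d+1}}\sim\frac1{2\sqrt d}\Bigl(\frac e{4d}\Bigr)^{d/2}.
\]
The Cornish--Fisher expansion is $\chi^2_{k,1-\alpha}=k+z\sqrt{2k}+a+o(1)$, where $a=2(z^2-1)/3$. Together with $\sqrt{c_{d,1-\alpha}}=\chi^2_{2d,1-\alpha}+1/2+o(1)$, it gives
\begin{align*}
 \frac d2\log c_{d,1-\alpha}&=d\log(2d)+z\sqrt d+\frac a2+\frac14-\frac{z^2}2+o(1),\\
 \frac d2\log\chi^2_{d,1-\alpha}&=\frac d2\log d+z\sqrt{d/2}+\frac a2-\frac{z^2}2+o(1).
\end{align*}
Subtracting and adding $\log\nu_d$ proves the result.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exact}}
\begin{proof}
In \eqref{eq:mixture}, put $a=v_1^2$ and $r=\norm v^2-v_1^2$. The measure $(2\pi)^{-d/2}dv$ becomes
\[
 \frac{a^{-1/2}r^{(d-3)/2}}{2^{d/2}\sqrt\pi\,\Gamma\{(d-1)/2\}}\,da\,dr .
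\]
The two nonzero eigenvalues $s_1<s_2$ of $S_v$ have sum $t+a+r$ and product $t\cdot r$. Hence $r=s_1s_2/t$ and $a=(t-s_1)(s_2-t)/t$. This maps $\{0<s_1<t<s_2\}$ bijectively onto $\{a,r>0\}$, with Jacobian $(s_2-s_1)/t$.

By Lemma~\ref{lem:tilt}, $\Lambda(S_v)=\{D(s_1)D(s_2)\}^{-1/2}$ and $\Pi(S_v)=(d-2)!\,K_d(s_1,s_2)$. On substitution in \eqref{eq:density}, the powers of $t$ cancel. The duplication formula $\Gamma(d/2)\Gamma\{(d-1)/2\}=2^{2-d}\sqrt\pi\,(d-2)!$ reduces the constant to $1/(4\pi)$.

For small $w$,
\[
 \sum_{d\ge2}K_dw^{d-2}=D(w)\sum_{i\ne j}\frac{\tau_i(s_1)\tau_j(s_2)}{(1+w\lambda_i)(1+w\lambda_j)},
 \qquad G_a(w)=\sum_j\frac{\tau_j(s_a)}{1+w\lambda_j}.
\]
The sum over all pairs $(i,j)$ is $G_1G_2$. The diagonal terms are removed using
\[
 \tau_j(s_1)\tau_j(s_2)=\frac{\tau_j(s_1)-\tau_j(s_2)}{s_2-s_1},\qquad
 \frac1{(1+w\lambda_j)^2}=\frac d{dw}\,\frac w{1+w\lambda_j}.\qedhere
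\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abadir and Paruolo(1997)]{AP1997}
Abadir, K. M. and Paruolo, P. (1997).
Two mixed normal densities from cointegration analysis.
\emph{Econometrica}, 65, 671--680.

\bibitem[Abadir and Paruolo(2002)]{AP2002}
Abadir, K. M. and Paruolo, P. (2002).
Simple robust testing of regression hypotheses: a comment.
\emph{Econometrica}, 70, 2097--2099.

\bibitem[Chang et~al.(2026)Chang, Hu, and Liu]{CHL2026}
Chang, X., Hu, Q., and Liu, Y. (2026).
Self-normalized inference from Riemannian stochastic gradient paths.
arXiv:2611.01035.

\bibitem[Gusakova et~al.(2022)Gusakova, Spodarev, and Zaporozhets]{GSZ2022}
Gusakova, A., Spodarev, E., and Zaporozhets, D. (2022).
Intrinsic volumes of ellipsoids.
arXiv:2206.14002.

\bibitem[H\'ajek(1962)]{Hajek1962}
H\'ajek, J. (1962).
Inequalities for the generalized Student's distribution and their applications.
\emph{Selected Translations in Mathematical Statistics and Probability}, 2, 63--74.

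\bibitem[H\'ajek(1964)]{Hajek1964}
H\'ajek, J. (1964).
Asymptotic theory of rejective sampling with varying probabilities from a finite population.
\emph{The Annals of Mathematical Statistics}, 35, 1491--1523.

\bibitem[Kabluchko and Zaporozhets(2016)]{KZ2016}
Kabluchko, Z. and Zaporozhets, D. (2016).
Intrinsic volumes of Sobolev balls with applications to Brownian convex hulls.
\emph{Transactions of the American Mathematical Society}, 368, 8873--8899.

\bibitem[Kiefer and Vogelsang(2005)]{KV2005}
Kiefer, N. M. and Vogelsang, T. J. (2005).
A new asymptotic theory for heteroskedasticity-autocorrelation robust tests.
\emph{Econometric Theory}, 21, 1130--1164.

\bibitem[Kiefer et~al.(2000)Kiefer, Vogelsang, and Bunzel]{KVB2000}
Kiefer, N. M., Vogelsang, T. J., and Bunzel, H. (2000).
Simple robust testing of regression hypotheses.
\emph{Econometrica}, 68, 695--714.

\bibitem[Lee et~al.(2022)Lee, Liao, Seo, and Shin]{Lee2022}
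Lee, S., Liao, Y., Seo, M. H., and Shin, Y. (2022).
Fast and robust online inference with stochastic gradient descent via random scaling.
\emph{Proceedings of the AAAI Conference on Artificial Intelligence}, 36(7), 7381--7389.

\bibitem[Lobato(2001)]{Lobato2001}
Lobato, I. N. (2001).
Testing that a dependent process is uncorrelated.
\emph{Journal of the American Statistical Association}, 96, 1066--1076.

\bibitem[Qiu and Zhang(2017)]{QZ2017}
Qiu, Y. and Zhang, L. (2017).
Finite-sample bounds for the multivariate Behrens--Fisher distribution with proportional covariances.
arXiv preprint.

\bibitem[Recher et~al.(2010)Recher, Kieburg, and Guhr]{RKG2010}
Recher, C., Kieburg, M., and Guhr, T. (2010).
Eigenvalue densities of real and complex Wishart correlation matrices.
\emph{Physical Review Letters}, 105, 244101.

\bibitem[Schilling et~al.(2012)Schilling, Song, and Vondra\v{c}ek]{SSV2012}
Schilling, R. L., Song, R., and Vondra\v{c}ek, Z. (2012).
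\emph{Bernstein Functions: Theory and Applications}, second edition.
De Gruyter.

\bibitem[Shao(2010)]{Shao2010}
Shao, X. (2010).
A self-normalized approach to confidence interval construction in time series.
\emph{Journal of the Royal Statistical Society, Series B}, 72, 343--366.

\bibitem[Sun(2014)]{Sun2014}
Sun, Y. (2014).
Let's fix it: fixed-$b$ asymptotics versus small-$b$ asymptotics in heteroskedasticity and autocorrelation robust inference.
\emph{Journal of Econometrics}, 178, 659--677.

\end{thebibliography}
\end{document}
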